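\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Discrete Jacobian inequalities]{From discrete Brunn-Minkowski type inequalities to Jacobian inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The transport proofs of discrete Brunn-Minkowski type inequalities by Gozlan, Roberto, Samson and Tetali, and by Slomka, rest on a coupling whose discrete Jacobian has mean at most $1$. We ask whether the implication can be reversed, and show that it can, but only up to a constant. For every operation on $\ZZ^n$ that admits a Brunn-Minkowski inequality, any two finitely supported probability measures have a coupling with mean Jacobian at most $e$, and no constant below $2$ works in this generality. The method gives a coupling form of the four functions theorem, and determines the orders for which R\'enyi entropies are displacement convex, up to an additive constant, for all such operations. For translation equivariant monotone operations that act coordinatewise we obtain the constant $1$ by a new coupling. The Knothe coupling gives no finite bound, even on $\ZZ^2$.
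\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probability densities on $\RR^n$, coupled optimally for the quadratic cost, and let $\kappa$ be the density of the midpoint. Then
\begin{equation}\label{eq:mccann}
\kappa\Big(\frac{x+y}{2}\Big)^2\le\mu(x)\nu(y)
\end{equation}
for almost every coupled pair $(x,y)$, see McCann \cite{McCann}. This Jacobian inequality contains the midpoint Pr\'ekopa-Leindler inequality, as well as the midpoint displacement convexity of every R\'enyi entropy. Related transport arguments for four functions on $\RR^n$ appear in \cite{MMR}. An averaged substitute for \eqref{eq:mccann} on the lattice was introduced in \cite{GRST} and developed in \cite{Slomka}, as a tool for proving discrete Brunn-Minkowski inequalities. Here we study the opposite direction.

\subsection{The discrete Jacobian}
Given an operation $T:\ZZ^n\times\ZZ^n\to\ZZ^n$, write $T_-=T$ and $T_+(x,y)=x+y-T(x,y)$. In the terminology of Slomka \cite{Slomka}, $T$ \emph{admits a Brunn-Minkowski inequality} if any $f,g,h,k:\ZZ^n\to[0,\infty)$ with
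\begin{equation}\label{eq:hyp}
f(x)g(y)\le h(T_-(x,y))\,k(T_+(x,y))\qquad\forall x,y\in\ZZ^n
\end{equation}
satisfy $\sum f\sum g\le\sum h\sum k$. For the coordinatewise minimum $x\wedge y$ this is the four functions theorem of Ahlswede and Daykin \cite{AD}. For $\lfloor(x+y)/2\rfloor$ on $\ZZ$ it is a theorem of Klartag and Lehec \cite{KL}.

An operation is \emph{translation equivariant} if $T(x+z,y+z)=T(x,y)+z$. We call it \emph{monotone} if it is non-decreasing in both arguments for some translation invariant total order. It is \emph{Knothe monotone} if, for some decomposition $\ZZ^n=G_1\times\dots\times G_\ell$ into totally ordered groups, its $i$-th component depends only on the first $i$ components of $x$ and $y$, and is non-decreasing in $x_i$ and $y_i$. By Halikias, Klartag and Slomka \cite[Theorem 1.3]{HKS}, translation equivariance and Knothe monotonicity together imply a Brunn-Minkowski inequality. This covers both examples in every dimension.

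From now on, $\mu$ and $\nu$ are \emph{finitely supported} probability measures. Their supports are denoted by $A$ and $B$, and the polytope of their couplings by $\Pi(\mu,\nu)$. For $\pi\in\Pi(\mu,\nu)$ let $\kappa_\pm=\pi\circ T_\pm^{-1}$, and define the \emph{Jacobian} of $\pi$ by
\[
J_\pi(x,y)=\frac{\kappa_-(T_-(x,y))\,\kappa_+(T_+(x,y))}{\mu(x)\nu(y)},\qquad(x,y)\in A\times B.
\]
The next theorem was proved by Gozlan, Roberto, Samson and Tetali for $\lfloor(x+y)/2\rfloor$ on $\ZZ$, and by Slomka in the form stated.

\begin{thm}[{\cite[Theorem 9]{GRST}, \cite[Proposition 2.1]{Slomka}}]\label{thm:known}
If $T$ is translation equivariant and monotone, then the monotone coupling $\pi$ of $\mu$ and $\nu$ satisfies
\begin{equation}\label{eq:jac}
\int J_\pi\,d\pi\le1.
\end{equation}
\end{thm}

In both papers Jensen's inequality is used to pass from \eqref{eq:jac} to $\int\log J_\pi\,d\pi\le0$, that is, to
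\begin{equation}\label{eq:shannon}
H(\kappa_-)+H(\kappa_+)\ge H(\mu)+H(\nu),
\end{equation}
where $H(\mu)=-\sum\mu\log\mu$. The Brunn-Minkowski inequality then follows by duality. Dualities of this kind are known to be reversible, see \cite{LCCV}. The use of Jensen's inequality seems far more wasteful, since \eqref{eq:shannon} gives no bound on the mean of $J_\pi$. We therefore ask: \emph{does the Brunn-Minkowski inequality alone force the existence of a coupling that satisfies \eqref{eq:jac}?}

Our first main result gives a positive answer up to an absolute constant. It assumes neither an order nor equivariance.

\begin{thm}\label{thm:main}
Suppose that $T$ admits a Brunn-Minkowski inequality. Then for all $\mu$ and $\nu$:
\begin{enumerate}[label=(\roman*)]
\item some $\pi\in\Pi(\mu,\nu)$ satisfies $\int J_\pi\,d\pi\le e$;
\item some $\pi\in\Pi(\mu,\nu)$ satisfies $\int\sqrt{J_\pi}\,d\pi\le1$.
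\end{enumerate}
Conversely, an operation for which (ii) holds for all $\mu,\nu$ admits a Brunn-Minkowski inequality.
\end{thm}

The power of $J_\pi$ in (i) is optimal, and a constant larger than $1$ is unavoidable.

\begin{thm}\label{thm:sharp}
\begin{enumerate}[label=(\roman*)]
\item Let $p>1$, and let $T$ be $x\wedge y$ or $\lfloor(x+y)/2\rfloor$ on $\ZZ^2$. Then $\min_\pi\int J_\pi^p\,d\pi$ is unbounded as a function of $\mu$ and $\nu$.
\item For every $K<2$ there are an operation $T$ on $\ZZ$ that admits a Brunn-Minkowski inequality, and measures $\mu,\nu$, such that $\int J_\pi\,d\pi>K$ for every $\pi\in\Pi(\mu,\nu)$. Moreover, $T$ agrees on $A\times B$ with a translation equivariant operation.
\end{enumerate}
\end{thm}

Thus the best constant in Theorem \ref{thm:main}(i) lies in $[2,e]$. We have not determined it. Part (ii) also shows that Theorem \ref{thm:known} fails without monotonicity, whichever coupling is used.

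\subsection{Coordinatewise operations}
It is stated in \cite[Theorem 1.5]{Slomka} that \eqref{eq:jac} holds, for some coupling, whenever $T$ is translation equivariant and Knothe monotone. The proof given there uses the Knothe coupling and has a gap. We show in Section \ref{sec:knothe} that the mean Jacobian of the Knothe coupling is unbounded, already for $x\wedge y$ on $\ZZ^2$. The entropic statement \cite[Theorem 1.4]{Slomka} remains true, for instance by Theorem \ref{thm:main}(ii).

Call $T$ \emph{coordinatewise} if $\ZZ^n=G_1\times\dots\times G_\ell$ and
\[
T(x,y)=\big(T^1(x_1,y_1),\dots,T^\ell(x_\ell,y_\ell)\big),
\]
where each $T^i$ is translation equivariant and monotone. Examples are $x\wedge y$ and $\lfloor\lambda x+(1-\lambda)y\rfloor$ for $0\le\lambda\le1$. For these operations a different coupling gives \eqref{eq:jac} in a stronger, conditional form.

\begin{thm}\label{thm:coord}
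Let $T$ be coordinatewise. For all $\mu,\nu$ there is $\pi\in\Pi(\mu,\nu)$ such that, if $(X,Y)$ has law $\pi$, then $X$ and $Y$ are conditionally independent given $T_-(X,Y)$, and
\[
\EE\big[J_\pi(X,Y)\,\big|\,T_+(X,Y)\big]\le1\quad\text{almost surely}.
\]
\end{thm}

For general translation equivariant, Knothe monotone operations, Theorem \ref{thm:main} gives the constant $e$. We do not know whether the constant $1$ is valid for all of them.

\subsection{Pointwise and R\'enyi versions}
Although no pointwise bound on $J_\pi$ is possible, two consequences of \eqref{eq:mccann} have dimension-free discrete counterparts. The first is a pointwise bound on the law of $T_-$.

\begin{thm}\label{thm:dom}
Suppose that $T$ admits a Brunn-Minkowski inequality. Let $f,g,h,k$ satisfy \eqref{eq:hyp}, where $f,g$ are non-zero and finitely supported and $\sum k<\infty$. Then there is a coupling of $f/\sum f$ and $g/\sum g$ for which
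\[
\kappa_-(z)\le e\,\frac{\sum k}{\sum f\sum g}\,h(z)\qquad\forall z\in\ZZ^n.
\]
The constant $e$ cannot be replaced by a number below $2$, even for $\lfloor(x+y)/2\rfloor$ on $\ZZ$.
\end{thm}

For $T=\wedge$, $h=f$ and $k=g$, the same bound with constant $1$ is Holley's coupling theorem \cite{Holley}. For indicator functions, Theorem \ref{thm:dom} says that uniform random elements $X\in A$ and $Y\in B$ can be coupled so that no value of $X\wedge Y$ has probability above $e|A\vee B|/(|A||B|)$. Here $A\vee B$ is the set of all joins.

The second consequence concerns the R\'enyi entropies $H_p(\mu)=\frac1{1-p}\log\sum\mu^p$ of order $p\in(0,\infty]$, with $H_1=H$ and $H_\infty(\mu)=-\log\max\mu$. They are non-increasing in $p$. For $p\ne1$ put $p'=p/(p-1)$, with $\infty'=1$. Note that $p'<0$ when $p<1$. Since $T_-$ and $T_+$ may be interchanged, there is no loss in assuming $q\le p$ below.

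\begin{thm}\label{thm:renyi}
Let $p,q,r,s\in(0,\infty]$ with $q\le p$, and put $t=\min\{r,s\}$. Consider the conditions
\begin{enumerate}[label=(\alph*)]
\item $p\le1\le t$;
\item $q<1<\min\{p,t\}$ and $p'+q'\ge t'$;
\item $\max\{p,t\}<1$ and $p'+q'\ge t'$.
\end{enumerate}
If one of them holds and $T$ admits a Brunn-Minkowski inequality, then any $\mu,\nu$ have a coupling with
\begin{equation}\label{eq:renyi}
H_p(\kappa_-)+H_q(\kappa_+)\ge H_r(\mu)+H_s(\nu)-C,
\end{equation}
where $C$ equals $0$, $t'$ and $|t'|\log2$, respectively. If none of them holds, then no finite $C$ works for $x\wedge y$ on $\ZZ^2$, and no $C$ independent of $n$ works for $\lfloor(x+y)/2\rfloor$ on $\ZZ^n$.
\end{thm}

For example, when $pq\le1$ the uniform measures on $A$ and $B$ have a coupling with
\[
H_p(\kappa_-)+H_q(\kappa_+)\ge\log(|A||B|)-1.
\]
The relation $p'+q'=t'$ is familiar from chain rules for R\'enyi entropies, see Dupuis \cite{Dupuis}. We do not know whether the additive constants in (b) and (c) can be removed.

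Section \ref{sec:coord} contains the proof of Theorem \ref{thm:coord} and the example for the Knothe coupling. In Section \ref{sec:general} we prove a general bound on transportation costs and deduce Theorems \ref{thm:main} and \ref{thm:dom}. Theorems \ref{thm:sharp} and \ref{thm:renyi} are proved in Sections \ref{sec:sharp} and \ref{sec:renyi}.

\section{The coordinatewise case}\label{sec:coord}

The Knothe coupling treats the $i$-th coordinate after conditioning on the earlier coordinates of $X$ and $Y$. We shall condition only on the earlier coordinates of $T_-(X,Y)$. The following notion makes this possible.

\subsection{Splittings and the monotone coupling}
A \emph{splitting} of $(\mu,\nu)$ for $T$ consists of functions $\alpha_z:A\to[0,1]$ and $\beta_z:B\to[0,1]$, indexed by finitely many points $z$, such that:
\begin{enumerate}[label=(S\arabic*)]
\item $\sum_z\alpha_z=1$, $\sum_z\beta_z=1$, and $\kappa(z):=\int\alpha_z\,d\mu=\int\beta_z\,d\nu>0$ for each $z$;
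\item if $\alpha_z(x)\beta_z(y)>0$ then $T_-(x,y)=z$;
\item for every $w$,
\[
\sum_z\ \sum_{\substack{(x,y)\in A\times B\\T_+(x,y)=w}}\alpha_z(x)\beta_z(y)\le1.
\]
\end{enumerate}

\begin{lem}\label{lem:one}
If $T$ is translation equivariant and monotone, then every pair $(\mu,\nu)$ has a splitting.
\end{lem}

\begin{proof}
Denote the order by $\preceq$. By equivariance $T_+(x,y)=-T_-(-y,-x)$, so $T_+$ is monotone too. Let $(X,Y)$ be the monotone coupling, whose support $S$ is a chain in the product order. Put $S_\pm(z)=S\cap T_\pm^{-1}(z)$.

We first recall the observation of \cite[Lemmas 2.2 and 2.3]{Slomka}. If $x\prec\tilde x$ and $y\prec\tilde y$, then $d=\min\{\tilde x-x,\tilde y-y\}\succ0$ and
\[
T_\pm(\tilde x,\tilde y)\succeq T_\pm(x+d,y+d)\succ T_\pm(x,y).
\]
Hence any two points of $S_\pm(z)$ share a coordinate. It follows that $S_\pm(z)$ lies in a single row or a single column of $A\times B$. In particular it is the product of its two projections.

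For $z\in T_-(S)$ define
\[
\alpha_z(x)=\PP\big(T_-(X,Y)=z\mid X=x\big),\qquad\beta_z(y)=\PP\big(T_-(X,Y)=z\mid Y=y\big).
\]
Property (S1) is immediate. Since $S_-(z)$ is a product set, $\alpha_z(x)\beta_z(y)>0$ exactly when $(x,y)\in S_-(z)$, which gives (S2). The sum in (S3) therefore equals
\[
\sum_{(x,y)\in S_+(w)}\alpha_{x+y-w}(x)\,\beta_{x+y-w}(y).
\]
If all points of $S_+(w)$ have the same first coordinate $x_0$, the indices $x_0+y-w$ are distinct, and the sum is at most $\sum_z\alpha_z(x_0)=1$. The other case is symmetric.
\end{proof}

\begin{lem}\label{lem:product}
Let $T^1,T^2$ be operations on $G_1,G_2$ for which every pair of measures has a splitting. Then the same holds for $T=(T^1,T^2)$ on $G_1\times G_2$.
\end{lem}

\begin{proof}
Take a splitting $(\alpha^1_{z_1},\beta^1_{z_1})$ of the first marginals of $\mu$ and $\nu$, with masses $\kappa^1(z_1)$. For each $z_1$ define probability measures on $G_2$ by
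\[
\mu^{z_1}(x_2)=\sum_{x_1}\frac{\alpha^1_{z_1}(x_1)\mu(x_1,x_2)}{\kappa^1(z_1)},\qquad
\nu^{z_1}(y_2)=\sum_{y_1}\frac{\beta^1_{z_1}(y_1)\nu(y_1,y_2)}{\kappa^1(z_1)}.
\]
Take a splitting $(\alpha^{z_1}_{z_2},\beta^{z_1}_{z_2})$ of $(\mu^{z_1},\nu^{z_1})$, with masses $\kappa^{z_1}(z_2)$, and extend its functions by zero. For $z=(z_1,z_2)$, $x\in A$ and $y\in B$ set
\[
\alpha_z(x)=\alpha^1_{z_1}(x_1)\alpha^{z_1}_{z_2}(x_2),\qquad\beta_z(y)=\beta^1_{z_1}(y_1)\beta^{z_1}_{z_2}(y_2).
\]
If $x\in A$ and $\alpha^1_{z_1}(x_1)>0$ then $x_2\in\supp\mu^{z_1}$. Hence $\sum_z\alpha_z=1$, and likewise $\sum_z\beta_z=1$. Both integrals in (S1) equal $\kappa^1(z_1)\kappa^{z_1}(z_2)$, and (S2) holds in each coordinate. For (S3), fix $z_1,x_1,y_1$ and sum over $z_2,x_2,y_2$. By (S3) for $(\mu^{z_1},\nu^{z_1})$ the result is at most $\alpha^1_{z_1}(x_1)\beta^1_{z_1}(y_1)$. It remains to apply (S3) for the first marginals.
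\end{proof}

\subsection{Proof of Theorem \ref{thm:coord}}
By the two lemmas, $(\mu,\nu)$ has a splitting. Define
\[
\pi(x,y)=\sum_z\frac{\alpha_z(x)\mu(x)\,\beta_z(y)\nu(y)}{\kappa(z)}.
\]
This is a coupling by (S1). The $z$-th summand is a product measure of mass $\kappa(z)$, and by (S2) it is the restriction of $\pi$ to $T_-^{-1}(z)$. This proves the conditional independence and shows that $\kappa_-=\kappa$. Consequently,
\[
J_\pi(x,y)\pi(x,y)=\kappa_+(T_+(x,y))\sum_z\alpha_z(x)\beta_z(y).
\]
By (S3), the sum of this expression over $T_+^{-1}(w)$ is at most $\kappa_+(w)$, as required.\qed

\subsection{The Knothe coupling}\label{sec:knothe}
On $\ZZ^2$, the Knothe coupling couples the first marginals monotonically, and then couples $\mu(\cdot\mid x_1)$ and $\nu(\cdot\mid y_1)$ monotonically. Take $T(x,y)=x\wedge y$, $0<\eps<1$, and
\begin{align*}
\mu&=\tfrac23(1-\eps)\,\delta_{(0,1)}+\tfrac23\eps\,\delta_{(0,2)}+\tfrac13\,\delta_{(1,2)},\\
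\nu&=\tfrac13\,\delta_{(0,1)}+\tfrac23(1-\eps)\,\delta_{(1,0)}+\tfrac23\eps\,\delta_{(1,1)}.
\end{align*}
The pair $(X_1,Y_1)$ takes each of the values $(0,0),(0,1),(1,1)$ with probability $1/3$. In the first case $X\wedge Y=(0,1)$, and in the third case $X\vee Y=(1,2)$. Thus $\kappa_-(0,1)\ge1/3$ and $\kappa_+(1,2)\ge1/3$. In the second case the points $x=(0,2)$ and $y=(1,1)$ are coupled with mass $\eps/3$. Their meet is $(0,1)$ and their join is $(1,2)$, so
\[
\int J_\pi\,d\pi\ge\frac\eps3\cdot\frac{1/9}{(2\eps/3)^2}=\frac1{12\eps}.
\]
The step that fails in \cite[Section 3.2]{Slomka} is the factorization of $\kappa_\pm(T_\pm(x,y))$. Its factors are conditioned on the earlier coordinates of $x$ and $y$, whereas the disintegration of $\kappa_\pm$ conditions on those of $T_\pm(x,y)$.

\section{The general case}\label{sec:general}

\subsection{A bound on transportation costs}
A Brunn-Minkowski inequality controls the products $f(x)g(y)$ that lie below a given kernel. A transportation cost is governed by the sums $u(x)+v(y)$ that lie below it. The next proposition compares the two. For $c:A\times B\to[0,\infty)$ let
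\[
\Lambda(c)=\sup\Big\{\int a\,d\mu\int b\,d\nu\ ;\ a,b\ge0,\ \ a(x)b(y)\le c(x,y)\text{ on }A\times B\Big\}.
\]

\begin{prop}\label{prop:cost}
For every $c:A\times B\to[0,\infty)$ we have $\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi\le e\,\Lambda(c)$.
\end{prop}

\begin{proof}
By homogeneity it suffices to show that the minimum is at most $e$ when $\Lambda(c)\le1$. By linear programming duality the minimum equals $\int u\,d\mu+\int v\,d\nu$ for some real functions with $u(x)+v(y)\le c(x,y)$. Consider the piecewise linear functions
\[
U(\tau)=\int(u-\tau)_+\,d\mu,\qquad V(\tau)=\int(v+\tau)_+\,d\nu.
\]
Outside a finite set, $U'(\tau)=-\mu(u>\tau)$ and $V'(\tau)=\nu(v>-\tau)$. Both products
\[
(u(x)-\tau)_+\,\mathbf 1_{\{v(y)>-\tau\}}\qquad\text{and}\qquad\mathbf 1_{\{u(x)>\tau\}}\,(v(y)+\tau)_+
\]
are at most $(u(x)+v(y))_+\le c(x,y)$. Since $\Lambda(c)\le1$, we obtain
\begin{equation}\label{eq:UV}
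UV'\le1,\qquad-U'V\le1.
\end{equation}

The continuous function $U-V$ tends to $+\infty$ at $-\infty$ and to $-\infty$ at $+\infty$. After transferring a constant from $u$ to $v$, we may thus assume that $U(0)=V(0)=\gamma$. If $\gamma\le1$ then $\int u\,d\mu+\int v\,d\nu\le2\gamma\le2$.

Suppose that $\gamma>1$. As $U$ decreases strictly until it reaches $0$, there is a unique $\tau_1>0$ with $U(\tau_1)=1$. On $[0,\tau_1]$ define
\[
\Psi(\tau)=U(\tau)V(\tau)\big(1-\log U(\tau)\big)_+-\tau.
\]
This function is continuous and piecewise smooth. Where $U>e$ we have $\Psi'=-1$. Where $1<U<e$, the inequalities \eqref{eq:UV} give
\[
\Psi'=(\log U)(-U'V)+(1-\log U)\,UV'-1\le0.
\]
Therefore
\[
\int v\,d\nu\le V(\tau_1)-\tau_1=\Psi(\tau_1)\le\Psi(0)=\gamma^2(1-\log\gamma)_+\le\frac e2,
\]
the maximum over $\gamma$ being attained at $\sqrt e$. By symmetry, $\int u\,d\mu\le e/2$ as well.
\end{proof}

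The Jacobian depends on the coupling, so we need the following variant.

\begin{cor}\label{cor:fixed}
If $c_\pi:A\times B\to[0,\infty)$ depends continuously on $\pi\in\Pi(\mu,\nu)$, then some $\pi$ satisfies $\int c_\pi\,d\pi\le e\,\Lambda(c_\pi)$.
\end{cor}

\begin{proof}
Assign to $\pi$ the set of couplings $\sigma$ that minimize $\int c_\pi\,d\sigma$. This correspondence on the compact convex set $\Pi(\mu,\nu)$ has non-empty convex values and a closed graph. By Kakutani's theorem \cite{Kakutani} it has a fixed point $\pi$. Apply Proposition \ref{prop:cost} to $c_\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
Suppose that $a,b\ge0$ and $a(x)b(y)\le J_\pi(x,y)$ on $A\times B$. Then the four functions $a\mu,b\nu,\kappa_-,\kappa_+$ satisfy \eqref{eq:hyp}, and so $\int a\,d\mu\int b\,d\nu\le1$. Thus $\Lambda(J_\pi)\le1$ for every $\pi$, and (i) follows from Corollary \ref{cor:fixed}.

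For (ii), let $\pi$ maximize $H(\kappa_-)+H(\kappa_+)$. Then $\kappa_\pm>0$ on $T_\pm(A\times B)$, since otherwise the derivative in the direction $\mu\otimes\nu-\pi$ would be $+\infty$. Differentiating in the direction of an arbitrary coupling shows that $\pi$ is optimal for the cost $\log\kappa_-(T_-)+\log\kappa_+(T_+)$. By duality there are positive functions $f$ on $A$ and $g$ on $B$ such that
\[
f(x)g(y)\le\kappa_-(T_-(x,y))\,\kappa_+(T_+(x,y)),
\]
with equality on $\supp\pi$. Extend them by zero. The Cauchy-Schwarz and Brunn-Minkowski inequalities give
\[
\int\sqrt{J_\pi}\,d\pi=\int\sqrt{\frac{f(x)}{\mu(x)}}\sqrt{\frac{g(y)}{\nu(y)}}\,d\pi\le\Big(\sum f\sum g\Big)^{1/2}\le1.
\]

The converse is the duality argument of \cite{GRST}. Let $f,g,h,k$ satisfy \eqref{eq:hyp}. We may assume that $f,g$ are non-zero and finitely supported. Apply (ii) to $\mu=f/\sum f$ and $\nu=g/\sum g$. On $\supp\pi$ we have
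\[
\sum f\sum g\le J_\pi\cdot\frac h{\kappa_-}(T_-)\cdot\frac k{\kappa_+}(T_+).
\]
Take logarithms and integrate. By Jensen's inequality the three resulting terms are at most $0$, $\log\sum h$ and $\log\sum k$.\qed

\subsection{Proof of Theorem \ref{thm:dom}}
Put $\mu=f/\sum f$, $\nu=g/\sum g$ and $K=\sum k/(\sum f\sum g)$. As $\pi$ varies, the measures $\kappa_-$ form a compact convex set of functions on $T_-(A\times B)$. Suppose that it misses the closed convex set of functions bounded above by $eKh$. By separation, there is $\xi\ge0$, supported in $T_-(A\times B)$, with
\[
\min_\pi\int\xi(T_-)\,d\pi>eK\sum\xi h.
\]
If $a,b\ge0$ and $a(x)b(y)\le\xi(T_-(x,y))$, then $af,bg,\xi h,k$ satisfy \eqref{eq:hyp}. Hence $\Lambda(\xi\circ T_-)\le K\sum\xi h$, contradicting Proposition \ref{prop:cost}.

For the last assertion, let the values of the four functions at $0,1,2$ be
\[
f=g=(1,0,\eps^2),\qquad h=(\eps^{-1},\eps^2,\eps^3),\qquad k=(\eps,1,\eps),
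\]
and let them vanish elsewhere. Then \eqref{eq:hyp} holds for $\lfloor(x+y)/2\rfloor$. Every coupling has $\sum_zz\kappa_-(z)=2\eps^2/(1+\eps^2)$, whereas $K\sum_zzh(z)=\eps^2(1+O(\eps))$. Let $\eps\to0$.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\subsection{Higher powers}\label{sec:marginals}
Let $\nu=\delta_0$, so that there is only one coupling. If $T=\wedge$ and $\mu$ is supported in $\{x\in\ZZ^2\,;\,x_1\le0\le x_2\}$, then
\[
T_-(x,0)=(x_1,0),\qquad T_+(x,0)=(0,x_2),
\]
and $\kappa_\pm$ are the two marginals of $\mu$. The same holds for $\lfloor(x+y)/2\rfloor$ on $\ZZ^{2d}$ when $\mu$ is supported in $\{-1,0\}^d\times\{0,1\}^d$.

Now let $\mu$ give mass $\eps$ to each of two opposite corners of $\{-1,0\}\times\{0,1\}$, and mass $\frac12-\eps$ to each of the other two. Both marginals are uniform, so $\int J_\pi^p\,d\pi\ge2\eps(4\eps)^{-p}$. This proves (i).

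\subsection{The operation}
In our example for (ii), $\nu$ is supported on $\{0,1\}$. We arrange that most pairs $(z,w)$, in the sense of $\kappa_-\otimes\kappa_+$, are the image both of a pair $(s,0)$ and of the pair $(s-1,1)$. The two families of pairs will each contribute almost $1$ to the mean Jacobian.

Fix $L\ge3$ and let $M=L^2$ and $[M]=\{1,\dots,M\}$. Let $a_i,b_j,d_{ij}$, for $i,j\in[M]$, be distinct powers of $10L$ with positive exponents. For subsets $S,R\subseteq[M]$ of size at most $L$ put
\[
z(i,S)=a_i+\sum_{j\in S}d_{ij},\qquad w(j,R)=b_j-\sum_{i\in R}(d_{ij}+1).
\]
Denote by $Z$ and $W$ the sets of these integers. Let $\Omega$ be the set of quadruples $\omega=(i,S,j,R)$ with $j\notin S$ and $i\notin R$, and let $\Omega_0\subseteq\Omega$ consist of those with $|S|,|R|<L$. Write
\[
z_\omega=z(i,S),\qquad w_\omega=w(j,R),\qquad s_\omega=z_\omega+w_\omega.
\]
For $\omega\in\Omega$, the number $s_\omega+|R|$ is a signed sum of distinct powers of $10L$, and this sum determines $\omega$. Hence distinct quadruples give values $s_\omega$ at distance at least $9L$.

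We define a map $P:\ZZ\to\ZZ^2$ such that the two coordinates of $P(x)$ add up to $x$. It is enough to prescribe one of them. For $\omega\in\Omega$ set
\[
P(s_\omega)=(z_\omega,w_\omega),\qquad P(s_\omega-2)=(z_\omega-1,w_\omega-1),
\]
and define $P(s_\omega-1)$ by the following rules.
\begin{enumerate}[label=(R\arabic*)]
\item If $\omega\in\Omega_0$, it is $\big(z(i,S\cup\{j\}),\,w(j,R\cup\{i\})\big)=(z_\omega+d_{ij},\,w_\omega-d_{ij}-1)$.
\item If $|R|<|S|=L$, its first coordinate is $z(i,\emptyset)$.
\item If $|S|<|R|=L$, its second coordinate is $w(j,\emptyset)$.
\item For the quadruples with $|S|=|R|=L$, the values are chosen so that every point of $Z+1$ occurs as a first coordinate, and every point of $W+1$ as a second coordinate.
\end{enumerate}
The last rule can be met, since it concerns $M^2\binom{M-1}L^2$ quadruples, and this exceeds $2M(L+1)\binom ML\ge|Z|+|W|$. At all other integers let $P(x)=(x,0)$.

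The formula
\begin{equation}\label{eq:defT}
\big(T_-(x,y),T_+(x,y)\big)=P(x-y)+(y,y)
\end{equation}
defines a translation equivariant operation. We use it to define $T$ on $A\times B$, where
\[
A=\{s_\omega-1\,;\,\omega\in\Omega\}\cup\{s_\omega\,;\,\omega\in\Omega_0\},\qquad B=\{0,1\}.
\]
Note that \eqref{eq:defT} sends both $(s_\omega,0)$ and $(s_\omega-1,1)$ to $(z_\omega,w_\omega)$. On the countably many pairs outside $A\times B$, let $T$ take distinct values, all larger than $\max T(A\times B)$.

\begin{lem}
The operation $T$ admits a Brunn-Minkowski inequality.
\end{lem}

\begin{proof}
Assume \eqref{eq:hyp}. As in \cite[Section 2]{HKS}, we group the pairs in $A\times B$ according to their sum. A pair that is alone in its group is bounded by \eqref{eq:hyp}. The other groups are $\{(s,0),(s-1,1)\}$ with $s=s_\omega$ and $\omega\in\Omega_0$. Write $P(s-1)=(z,w)$. Both $f(s)g(0)$ and $f(s-1)g(1)$ are at most $h(z_\omega)k(w_\omega)$, and their product is
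\[
f(s-1)g(0)\cdot f(s)g(1)\le h(z)k(w)\,h(z+1)k(w+1).
\]
Bounding the smaller of the two by their geometric mean, we obtain
\[
f(s)g(0)+f(s-1)g(1)\le h(z_\omega)k(w_\omega)+h(z)k(w+1)+h(z+1)k(w).
\]
The three pairs on the right are distinct, have sum $s$, and have first coordinates in $T(A\times B)$. Thus no term of $\sum h\sum k$ has been used twice. By \eqref{eq:hyp} and the choice of $T$, the pairs outside $A\times B$ are bounded by further distinct terms.
\end{proof}

\subsection{The measures}
Define a probability measure on the pairs $(i,S)$, $|S|\le L$, by
\[
\rho(i,S)=\frac1{M(L+1)}\binom M{|S|}^{-1}.
\]
Write $\rho_\omega=\rho(i,S)\rho(j,R)$, and let $\rho(\Omega)$ and $\rho(\Omega_0)$ be the corresponding sums. Put $\theta=\frac L{L+1}(1-\frac1L)^2$. For all $i,j\in[M]$,
\begin{equation}\label{eq:rho}
\sum_{|R|<L,\ i\notin R}\rho(j,R)\ge\frac1M\cdot\frac L{L+1}\Big(1-\frac1L\Big).
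\end{equation}
In particular $\rho(\Omega)\ge\rho(\Omega_0)\ge\theta^2$.

Let $\mu_0$ be the probability measure with $\mu_0(s_\omega-1)=\rho_\omega/\rho(\Omega)$, and let $\lambda_-,\lambda_+$ be the two marginals of $\mu_0\circ P^{-1}$. We claim that
\begin{equation}\label{eq:lambda}
\lambda_-(z(i,S))\ge\theta\rho(i,S),\qquad\lambda_+(w(j,R))\ge\theta\rho(j,R).
\end{equation}
If $S\ne\emptyset$, then $z(i,S)$ is produced in (R1) by all quadruples $(i,S\setminus\{j\},j,R)\in\Omega_0$ with $j\in S$. The bound follows from \eqref{eq:rho} and
\[
\sum_{j\in S}\rho(i,S\setminus\{j\})=(M-|S|+1)\rho(i,S)\ge(M-L)\rho(i,S).
\]
The point $z(i,\emptyset)$ is produced in (R2). Here we use \eqref{eq:rho} and
\[
\sum_{|S|=L}\ \sum_{j\notin S}\rho(i,S)=(M-L)\rho(i,\emptyset).
\]
The bound on $\lambda_+$ is symmetric. In addition, (R4) makes $\lambda_-$ positive on $Z+1$ and $\lambda_+$ positive on $W+1$.

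Let $\mu_1$ be uniform on $\{s_\omega\,;\,\omega\in\Omega_0\}$, and set
\[
\mu=(1-\eps^2)\mu_0+\eps^2\mu_1,\qquad\nu=(1-\eps)\delta_0+\eps\delta_1.
\]
We keep $L$ fixed and let $\eps\to0$. Every coupling $\pi$ is within $O(\eps)$ of $\mu_0\otimes\delta_0$, so $\kappa_\pm\to\lambda_\pm$ uniformly in $\pi$. All error terms below are uniform in $\pi$.

First let $x=s_\omega$ with $\omega\in\Omega_0$. The contribution of $(x,0)$ and $(x,1)$ to $\int J_\pi\,d\pi$ is a convex combination of the two numbers
\[
\frac{\kappa_-(T_-(x,y))\,\kappa_+(T_+(x,y))}{\nu(y)},\qquad y=0,1.
\]
For $y=0$ this number is at least $\theta^2\rho_\omega-o(1)$, by \eqref{eq:lambda}. For $y=1$ it tends to infinity, because (R1) sends $(x,1)$ into $(Z+1)\times(W+1)$. These pairs therefore contribute at least $\theta^2\rho(\Omega_0)-o(1)\ge\theta^4-o(1)$ in total.

Next, the pairs $(s_\omega-1,1)$ with $\omega\in\Omega$ have total $\pi$-mass at least $\eps-\eps^2$. Each of them satisfies
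\[
\eps J_\pi(s_\omega-1,1)\ge\frac{\kappa_-(z_\omega)\kappa_+(w_\omega)}{\mu_0(s_\omega-1)}\ge\theta^2\rho(\Omega)-o(1).
\]
They contribute a further $\theta^4-o(1)$. Hence $\int J_\pi\,d\pi\ge2\theta^4-o(1)$ for every coupling. Since $\theta\to1$ as $L\to\infty$, part (ii) follows.\qed

\section{Proof of Theorem \ref{thm:renyi}}\label{sec:renyi}

\subsection{Sufficiency}
By monotonicity in the order we may take $r=s=t$. Case (a) follows from \eqref{eq:shannon}, which holds for the coupling of Theorem \ref{thm:main}(ii) by Jensen's inequality. In the other cases write $P=\sum\kappa_-^p$ and $Q=\sum\kappa_+^q$, so that
\[
e^{H_p(\kappa_-)}=P^{1-p'},\qquad e^{H_q(\kappa_+)}=Q^{1-q'}.
\]

\smallskip
\noindent\textbf{Case (b).} Put $m=t'\ge1$. Increasing $p$ if necessary, we may assume that $p'=m+|q'|$. Consider the cost
\[
c_\pi=\big(\kappa_-(T_-)^p\,\kappa_+(T_+)^q\big)^{1/m}.
\]
If $a,b\ge0$ and $a(x)b(y)\le c_\pi(x,y)$, the Brunn-Minkowski inequality gives $\sum a^m\sum b^m\le PQ$. By H\"older's inequality $(\int a\,d\mu)^m\le e^{-H_t(\mu)}\sum a^m$, and similarly for $b$. Corollary \ref{cor:fixed} thus provides a coupling with
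\[
\Big(\int c_\pi\,d\pi\Big)^m\le PQ\,e^{m-H_t(\mu)-H_t(\nu)}.
\]
On $\supp\pi$ we have
\[
\kappa_-(T_-)^{p-1}=c_\pi^{\,m/p'}\,\big(\kappa_+(T_+)^{q-1}\big)^{|q'|/p'}.
\]
The exponents $m/p'$ and $|q'|/p'$ add up to $1$. Integrating and using H\"older's inequality, we get $P^{p'}\le(\int c_\pi\,d\pi)^m\,Q^{|q'|}$. Together the two bounds give
\[
P^{1-p'}Q^{1-q'}\ge e^{H_t(\mu)+H_t(\nu)-m},
\]
which is \eqref{eq:renyi}.

\smallskip
\noindent\textbf{Case (c).} Decreasing $t$ increases $H_t$ and decreases $|t'|$. We may therefore assume that $m:=|t'|=|p'|+|q'|$. Let $\pi$ maximize $H_p(\kappa_-)+H_q(\kappa_+)$. Since $p,q<1$, the argument of Section \ref{sec:proofmain} shows that $\kappa_\pm>0$ on $T_\pm(A\times B)$. Differentiation gives, for every coupling $\sigma$,
\[
\int\Big(\frac{|p'|}m\cdot\frac{\kappa_-(T_-)^{p-1}}P+\frac{|q'|}m\cdot\frac{\kappa_+(T_+)^{q-1}}Q\Big)\,d\sigma\le1.
\]
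By the arithmetic-geometric mean inequality, the integrand is at least
\[
c=\big(P^{|p'|}Q^{|q'|}\,\kappa_-(T_-)^p\,\kappa_+(T_+)^q\big)^{-1/m}.
\]
By duality there are $u,v$ with $c(x,y)\le u(x)+v(y)$ and $\int u\,d\mu+\int v\,d\nu\le1$. Normalize them by $\min u=0$, so that both are non-negative. The functions $a=u+\frac12$ and $b=v+\frac12$ satisfy $c(x,y)\le2a(x)b(y)$ and $\int a\,d\mu\int b\,d\nu\le1$. Applying the Brunn-Minkowski inequality to $a(x)^{-m}b(y)^{-m}\le2^mc(x,y)^{-m}$ yields
\[
\sum_Aa^{-m}\sum_Bb^{-m}\le2^mP^{1-p'}Q^{1-q'}.
\]
Finally, H\"older's inequality gives $\sum\mu^t\le(\int a\,d\mu)^t(\sum_Aa^{-m})^{1-t}$, that is,
\[
e^{H_t(\mu)}\le\Big(\int a\,d\mu\Big)^m\sum_Aa^{-m}.
\]
Multiplying by the analogous bound for $\nu$ proves \eqref{eq:renyi} with $C=m\log2$.

\subsection{Necessity}
Suppose that \eqref{eq:renyi} holds with a fixed $C$ in one of the two settings of the theorem. Both operations are commutative, so we may assume that $t=r$. Take $\nu=\delta_0$ as in Section \ref{sec:marginals}. Then every probability measure $\mu$ on a product of two finite sets, with marginals $\mu_1,\mu_2$, satisfies
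\begin{equation}\label{eq:sub}
H_t(\mu)\le H_p(\mu_1)+H_q(\mu_2)+C.
\end{equation}
Taking $\mu_2$ to be a point mass, and $\mu_1$ a high tensor power of $(\frac13,\frac23)$, shows that $p\le t$. If (a) fails, then either $q\le p\le t<1$ or $1<p\le t$.

Consider a measure that spreads mass $e^{-N}$ uniformly over $e^{aN+O(1)}$ points, and the remaining mass uniformly over $e^{bN+O(1)}$ other points. As $N\to\infty$, direct computation gives
\[
\frac{H_\alpha}N\longrightarrow
\begin{cases}
\min\{a+\alpha',b\},&\alpha>1,\\
\max\{a+\alpha',b\},&\alpha<1.
\end{cases}
\]
Let $\mu$ spread mass $e^{-N}$ uniformly over a rectangle with sides $\lceil e^{a_1N}\rceil,\lceil e^{a_2N}\rceil$. Let it spread the remaining mass uniformly over a rectangle with sides $\lceil e^{b_1N}\rceil,\lceil e^{b_2N}\rceil$, in different rows and columns. The formula then applies to $\mu_1$, $\mu_2$ and $\mu$, with parameters $(a_1,b_1)$, $(a_2,b_2)$ and $(a_1+a_2,b_1+b_2)$.

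If $t<1$, choose $a_1=-p'$, $a_2=-q'$ and $b_1=b_2=0$. Then \eqref{eq:sub} gives $t'-p'-q'\le0$, so (c) holds.

If $p>1$, let $q_0\in(0,1)$ satisfy $q_0\le q$. Inequality \eqref{eq:sub} remains true with $q_0$ in place of $q$. Choose $a_1=b_2=0$, $a_2=-q_0'$ and $b_1$ large. This gives $t'-q_0'\le p'$. Since $q_0'\to-\infty$ as $q_0\uparrow1$, we must have $q<1$. The choice $q_0=q$ then gives (b).\qed

\begin{thebibliography}{10}

\bibitem{AD}
R. Ahlswede and D.~E. Daykin, \emph{An inequality for the weights of two families of sets, their unions and intersections}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978), 183--185.

\bibitem{Dupuis}
F. Dupuis, \emph{Chain rules for quantum R\'enyi entropies}, J. Math. Phys. \textbf{56} (2015), 022203.

\bibitem{GRST}
N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, \emph{Transport proofs of some discrete variants of the Pr\'ekopa-Leindler inequality}, arXiv:1905.04038 (2019).

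\bibitem{HKS}
D. Halikias, B. Klartag, and B.~A. Slomka, \emph{Discrete variants of Brunn-Minkowski type inequalities}, arXiv:1911.04392 (2019).

\bibitem{Holley}
R. Holley, \emph{Remarks on the FKG inequalities}, Comm. Math. Phys. \textbf{36} (1974), 227--231.

\bibitem{Kakutani}
S. Kakutani, \emph{A generalization of Brouwer's fixed point theorem}, Duke Math. J. \textbf{8} (1941), 457--459.

\bibitem{KL}
B. Klartag and J. Lehec, \emph{Poisson processes and a log-concave Bernstein theorem}, Studia Math. \textbf{247} (2019), 85--107.

\bibitem{LCCV}
J. Liu, T.~A. Courtade, P. Cuff, and S. Verd\'u, \emph{A forward-reverse Brascamp-Lieb inequality: entropic duality and Gaussian optimality}, Entropy \textbf{20} (2018), 418.

\bibitem{MMR}
M. Madiman, J. Melbourne, and C. Roberto, \emph{Four function theorems through optimal transport and entropic analogs}, arXiv:2512.19003 (2025).

\bibitem{McCann}
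R.~J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math. \textbf{128} (1997), 153--179.

\bibitem{Slomka}
B.~A. Slomka, \emph{A remark on discrete Brunn-Minkowski type inequalities via transportation of measure}, arXiv:2008.00738 (2020). References are to the arXiv version.

\end{thebibliography}

\end{document}
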